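# The Stability Threshold of Regularization-Free Principal Curves on Convex Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Gerber and Whitaker estimate principal curves by minimizing a mean squared tangential residual $q^2$ over coordinate mappings. They left open whether a small residual places the conditional expectation curve near a principal curve. This paper answers the question for the population objective, for positive $C^1$ densities on compact convex sets in dimension at least two. The answer depends on the Lipschitz constant $K$ of the coordinate mapping. If $q^2=o(1/K)$ and the curves converge in $C^1$ to a regular curve, then an arc of the limit is a principal curve. This rate cannot be improved for any such density: there is a smooth curve, at positive distance from all principal curves, that is the exact conditional expectation curve of $K$-Lipschitz mappings with $q^2=O(1/K)$. We also determine the uniform closure of the curves, possibly self-intersecting, that attain this rate. It coincides with the closure of the weak principal curves. It contains the regression curve on almost every linear coordinate and, for centrally symmetric densities, every curve in the support through the center.

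**Keywords:** principal curve, conditional expectation curve, stability, lower bound, model selection

## 1. Introduction

Principal curves summarize a distribution by a curve on which each point is the average of the data projecting to it (Hastie and Stuetzle, 1989). They are critical points of the mean squared projection distance, but in the plane they are saddles (Duchamp and Stuetzle, 1996). Most estimators therefore restrict length or roughness (Kégl et al., 2000). For such regularized problems there is now a theory of existence, stability and consistency (Delattre and Fischer, 2020; Warren et al., 2025; Meng and Perez, 2026). Its target, however, is the minimizer of a regularized risk, which need not be self-consistent.

Gerber and Whitaker (2013) keep the original target and change the objective. To describe their approach, let $Y$ have law $\mu$ with density $p$. Throughout, the support $\Omega\subset\mathbf R^n$, $n\ge2$, is compact and convex with nonempty interior $\Omega^\circ$, and $p$ is the restriction to $\Omega$ of a positive $C^1$ function. A curve $g$ is *regular* if it is $C^1$ with $g'\ne0$. It may intersect itself. Its tangential residual is

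$$F_g(s,y)=\langle y-g(s),T(s)\rangle,\qquad T=g'/\|g'\|.$$

**Definition 1 (Hastie and Stuetzle, 1989; Gerber and Whitaker, 2013)** *A regular curve $g$ is self-consistent for a Borel mapping $\lambda$ if $E[Y\mid\lambda(Y)]=g(\lambda(Y))$ almost surely. It is a principal curve if it is self-consistent for its projection index $\lambda_g(y)$, the largest parameter of a point of $g$ nearest to $y$. It is a weak principal curve if it is self-consistent for some $\lambda$ with $F_g(\lambda(y),y)=0$ for all $y\in\Omega$.*

Gerber and Whitaker let $g$ be the conditional expectation curve of $\lambda$. The normalized form of their objective, which they denote by $q_n$, is

$$q(\lambda)^2=E\big[F_g(\lambda(Y),Y)^2\big].$$

Its zeros give weak principal curves. Gerber (2021) later showed that critical points of the autoencoder risk satisfy the same equations. Both works analyze exact solutions, whereas an estimator only makes $q$ small. Gerber and Whitaker close by suggesting that their problem is stable, and they ask for error bounds on the curves. We know of no earlier result on this question.

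Weak principal curves can differ substantially from principal curves. Let $Y$ be uniform on the unit disc. Assign to $re^{i\theta}$ the angle $\theta$ if $r>a$, and the opposite angle otherwise. The conditional expectation curve is a circle of radius $\frac23(1-2a^3)$, and every residual is normal to it. Thus every centered circle of radius at most $2/3$ is a weak principal curve, although only the largest is principal. These mappings have jumps. A $K$-Lipschitz mapping can imitate a jump in a layer of width $1/K$, which suggests $q^2\approx1/K$ as the critical scale.

This paper proves that it is. Below this scale, regular $C^1$ limits of conditional expectation curves contain a principal curve (Theorem 4). At this scale, the link between residuals and tangents is lost: the uniform limits are exactly the curves for which the weak principal curve equations hold with an arbitrary random direction in place of the tangent (Theorem 11). Gerber and Whitaker already note that points, discontinuous curves and space-filling curves minimize their objective. The curves constructed here are $C^\infty$, regular and of finite length, and every arc of them carries mass.

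Several ideas have precedents elsewhere. The lower bound uses the transition-cost estimate from the theory of phase transitions (Modica, 1987). Random tangents go back to Young (1937), and the pattern of uniform density with rigidity in a stronger topology is familiar from isometric embeddings (Nash, 1954). Replacing a randomized assignment by a partition is classical (Dvoretzky et al., 1951). Nutz et al. (2022) do so on the line while preserving a conditional expectation, and Ercan (2026) gives extensions to higher dimensions. These last results do not require a smooth curve orthogonal to the residuals, or a Lipschitz bound on the mapping.

## 2. Approximate Minimizers

Let $\Lambda=[0,1]$ and $D=\operatorname{diam}\Omega$. Call $(\lambda,g)$ *admissible* if $\lambda:\Omega\to\Lambda$ is Lipschitz and onto, and $g$ is regular and self-consistent for $\lambda$. The law of $\lambda(Y)$ then has support $\Lambda$. Hence $g$ is determined by $\lambda$, lies in $\Omega$, and equals at every $s$ the mollifier limit by which Gerber and Whitaker define it. They use $C^2$ mappings to ensure that $g$ is differentiable. Here differentiability is part of the definition, and the mappings are only Lipschitz.

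For a regular curve $g$ on $\Lambda$, put

$$e_g(K)=\inf\{q(\lambda)^2:(\lambda,g)\text{ admissible},\ \operatorname{Lip}\lambda\le K\},$$

with $\inf\emptyset=\infty$. For fixed $g$, omitting the normalization of the tangent changes $e_g$ by a bounded factor.

**Definition 2 (Relaxed Principal Curve)** *A continuous $\Gamma:\Lambda\to\Omega$ is a relaxed principal curve if there is a random triple $(S,U,Y)$, with $S\in\Lambda$, $\|U\|=1$ and $Y\sim\mu$, such that almost surely*

$$E[Y\mid S,U]=\Gamma(S),\qquad\langle Y-\Gamma(S),U\rangle=0 .$$

The first condition is of the latent variable type used by Tibshirani (1992). The second confines the conditional law to a hyperplane, as in Delicado (2001). The direction $U$ need not be related to a tangent of $\Gamma$.

**Lemma 3** *Let $g_k:\Lambda\to\Omega$ be regular and self-consistent for Borel mappings $\lambda_k$. If $q(\lambda_k)\to0$ and $g_k\to\Gamma$ uniformly, then $\Gamma$ is a relaxed principal curve.*

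**Proof** Put $S_k=\lambda_k(Y)$ and let $U_k$ be the unit tangent of $g_k$ at $S_k$. By compactness, a subsequence of $(S_k,U_k,Y)$ converges in law. For every continuous $h$,

$$E[h(S_k,U_k)(Y-g_k(S_k))]=0,\qquad E\langle Y-g_k(S_k),U_k\rangle^2\to0 .$$

Both relations pass to the limit. ■

### 2.1 Properties of Limits Below the Threshold

An admissible $\lambda$ is onto, so $\operatorname{Lip}\lambda\ge1/D$. Hypothesis (1) below therefore holds whenever $\operatorname{Lip}(\lambda_k)\,q(\lambda_k)^2\to0$.

**Theorem 4** *Let $(\lambda_k,g_k)$ be admissible, let $g_k\to g$ in $C^1$ with $g$ regular, and suppose that*

$$E\Big[F_{g_k}(\lambda_k(Y),Y)^2\big(1+\|\nabla\lambda_k(Y)\|\big)\Big]\to0. \tag{1}$$

*Then some arc $\gamma=g|_{[s_-,s_+]}$, with $s_-<s_+$, is a principal curve with both ends on $\partial\Omega$. Every point of $\Omega^\circ$ has a unique nearest parameter on $\gamma$, and a subsequence of $\lambda_k$ converges to $\lambda_\gamma$ in $L^1(\mu)$.*

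**Proof** Write $F_k=F_{g_k}$ and $F=F_g$. Along a subsequence, $(\lambda_k(Y),Y)$ converges in law to a pair $(S,Y)$. As in Lemma 3, $E[Y\mid S]=g(S)$ and $F(S,Y)=0$. Hyperplanes are $\mu$-null, so $S$ has no atoms. Let $\Sigma$ be the support of $(S,Y)$, and let $[s_-,s_+]$ be the convex hull of the support of $S$. The compact set $\Sigma$ projects onto $\Omega$.

For $y,y'\in\Omega$, put $z_t=(1-t)y+ty'$ and

$$G_k(s,y,y')=\min_{0\le t\le1}F_k(s,z_t)^2 .$$

Define $G$ likewise from $F$. The substitution $s=\lambda_k(z_t)$ gives, for almost every $(y,y')$,

$$\left|\int_{\lambda_k(y)}^{\lambda_k(y')}G_k(s,y,y')\,ds\right|\le D\int_0^1F_k(\lambda_k(z_t),z_t)^2\,\|\nabla\lambda_k(z_t)\|\,dt .$$

Draw $y$ and $y'$ independently from $\mu$. Then $z_t$ lies in $\Omega$ and has density at most $2^n\max p\le Cp$. By (1), the expectation of the right side tends to zero. Since $G_k\to G$ uniformly, the continuous function $|\int_t^{t'}G(s,y,y')\,ds|$ vanishes for all $(t,y),(t',y')\in\Sigma$. The function $F(s,\cdot)$ is affine, so

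$$F(s,y)F(s,y')\le0\qquad\text{if }(t,y),(t',y')\in\Sigma\text{ and }t<s<t'. \tag{2}$$

Fix $s\in(s_-,s_+)$. Let $A^-_s$ and $A^+_s$ be the sets of $y$ with $(t,y)\in\Sigma$ for some $t<s$ and for some $t>s$, respectively. Both have positive mass, so both contain a point where $F(s,\cdot)\neq0$. By (2), there is a unique sign $\sigma(s)$ such that $\sigma(s)F(s,\cdot)$ is nonnegative on $A_s^+$ and nonpositive on $A_s^-$. A point of $A_s^+$ with $F(s,y)\ne0$ keeps both properties when $s$ moves slightly. Hence $\sigma$ is locally constant, and so constant.

Conditioning on $S$ gives $\sigma F(s,g(S))\ge0$ almost surely on $\{S>s\}$, and therefore $\sigma F(s,g(s_+))\ge0$. By regularity, $F(s,g(s_+))>0$ for $s$ just below $s_+$. Thus $\sigma=1$, and up to null events

$$\{S>s\}=\{F(s,Y)>0\}. \tag{3}$$

Now

$$\frac{d}{ds}\|y-g(s)\|^2=-2\|g'(s)\|F(s,y).$$

So for $(t,y)\in\Sigma$, the distance from $y$ to $g(s)$ is nonincreasing on $[s_-,t]$ and nondecreasing on $[t,s_+]$. In particular, $t$ is a nearest parameter.

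Suppose that $y\in\Omega^\circ$ has a second nearest parameter. Then $F(s,y)=0$ on an interval of $s$. By (3), the half-spaces $\{F(s,\cdot)>0\}$ are nested near $y$. They all have $y$ on their boundary, so they coincide and $T$ is constant on the interval. But then $F(s,y)$ is strictly decreasing there, a contradiction.

It follows that $S=\lambda_\gamma(Y)$ almost surely, so $\gamma$ is principal. Uniqueness makes $\lambda_\gamma$ continuous on $\Omega^\circ$. Convergence in law then yields $E|\lambda_k(Y)-\lambda_\gamma(Y)|\to0$.

Finally, letting $s\uparrow s_+$ in (3) shows that $F(s_+,\cdot)\le0$ on $\Omega$. Since $F(s_+,g(s_+))=0$, the point $g(s_+)$ lies on $\partial\Omega$. The other end is treated in the same way. ■

**Corollary 5** *Let $g$ be regular, and suppose that no arc of $g$ is a principal curve with both ends on $\partial\Omega$. This holds, for example, if $g(\Lambda)\subset\Omega^\circ$. Then there is $c>0$ such that*

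$$q(\lambda)^2\ge c/\operatorname{Lip}\lambda$$

*for every admissible $(\lambda,\tilde g)$ with $\tilde g$ in some $C^1$ neighborhood of $g$.*

**Proof** Otherwise there is a sequence to which Theorem 4 applies. ■

### 2.2 Remarks

Theorem 4 shows that weighting the residual by $1+\|\nabla\lambda\|$ gives an objective that is stable, in the sense stated there, on $C^1$-compact classes of regular curves. The weight resembles a contractive penalty (Rifai et al., 2011; Gerber, 2021). It does not change the set of Lipschitz mappings at which the objective vanishes.

Convergence in $C^1$ cannot be replaced by uniform convergence, even when the Lipschitz constants are bounded. Let $Y$ be uniform on the parallelogram $0\le y_1\le1$, $|w|\le1$, where $w=y_2-y_1$. Choose a smooth $\phi$ of period $1/k$ with $\phi(0)=0$, such that $\phi''=-3$ off a subset of $\Lambda$ of length $1/k$ and $|\phi''|=O(k)$. Then $\phi'=O(1/k)$ and $\phi=O(1/k^2)$. For large $k$, define $s=\lambda_k(y)$ by

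$$y_1=s+w\phi(s).$$

These mappings are uniformly Lipschitz. The pair $(s,w)$ has density $(1+w\phi'(s))/2$, so $s$ is uniform and

$$g_k(s)=\big(s+\phi\phi'/3,\ \ s+\phi\phi'/3+\phi'/3\big).$$

The first coordinate of $g_k'$ is $1+O(1/k)$, so $g_k$ is regular. Where $\phi''=-3$ we have $g_k'=(1,0)+O(k^{-2})$, and the tangential residual is $O(k^{-2})$. Hence $q(\lambda_k)^2=O(1/k)$. Yet $g_k$ tends uniformly to the diagonal $(s,s)$, and $\lambda_k$ tends to $y_1$, which is not the projection index of any arc of the diagonal.

## 3. A Construction at the Threshold

Fix a relaxed principal curve $\Gamma$, its triple $(S,U,Y)$, and $\varepsilon>0$. Place the origin in $\Omega^\circ$. We first partition $\Omega$ into thin sets whose slices have centroids near $\Gamma$. We then split the slices so that their centroids lie exactly on line segments, and join the segments into one curve. Finally we remove the jumps of the mapping without moving the curve.

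The exact corrections all use the following lemma.

**Lemma 6** *Let $P(t,w)$ be positive and $C^1$ on an open subset of $\mathbf R\times\mathbf R^d$, and let $(t,b)$ range over a compact subset. For all $m$ in some interval $(0,m_0]$, there is a closed ball $\mathcal B(t,b,m)\subset\mathbf R^d$ with mass $m$ and centroid $b$ for the measure $P(t,w)\,dw$. Its center and radius are Lipschitz in $(t,b,m^{1/d})$ and equal $b$ and $0$ at $m=0$. For fixed $(t,b)$, the radius increases with $m$, and the center is a $\frac12$-Lipschitz function of the radius.*

**Proof** The ball with center $c$ and radius $r$ has centroid $c+rH(t,c,r)$, where

$$H(t,c,r)=\frac{\int_{\|z\|\le1}zP(t,c+rz)\,dz}{\int_{\|z\|\le1}P(t,c+rz)\,dz}.$$

The function $H$ is $C^1$ and vanishes at $r=0$. By the implicit function theorem, $c+rH=b$ has a $C^1$ solution $c(t,b,r)$ for small $|r|$, with $\partial_rc=0$ at $r=0$. The $d$-th root of the mass is

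$$r\Big(\int_{\|z\|\le1}P(t,c+rz)\,dz\Big)^{1/d}.$$

It is $C^1$ with positive $r$-derivative at $0$, so it can be inverted. ■

We use two elementary facts about bounded variation. First, if $f\in BV(\mathbf R^{1+d})$, the variation of $t\mapsto\int f(t,w)\,dw$ is at most that of $f$. Second, let $b(t)$ be Lipschitz on a compact interval $J$, and let $0<m_1\le m(t)\le m_0$. Then

$$\operatorname{Per}\{(t,w):t\in J,\ w\in\mathcal B(t,b(t),m(t))\}\le C(1+\operatorname{Var}m). \tag{4}$$

Indeed, the slices have bounded perimeter. Moreover, the volume of the symmetric difference of two slices is at most a constant times the change in center and radius.

### 3.1 Partitions into Thin Sets

A *slab* is a set $\{y:\langle y,u\rangle\in I\}$, where $u$ is a unit vector and $I$ is a compact interval. The *slices* of a subset of the slab are its intersections with the hyperplanes $\langle y,u\rangle=t$, $t\in I$. They carry the measure $p\,d\mathcal H_{n-1}$. We write $B(x,r)$ for an open Euclidean ball and $W_1$ for the Wasserstein distance on $\Lambda\times\Omega$.

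**Lemma 7** *Up to null sets, $\Omega$ has a finite partition into sets $A_i$, each a finite union of nonoverlapping convex bodies. There are parameters $s_i\in\Lambda$, slabs $Z_i=\{\langle y,u_i\rangle\in I_i\}\supset A_i$ and $c>0$ such that:*

*(a) every hyperplane $\langle y,u_i\rangle=t$, $t\in I_i$, meets $\Omega^\circ$;*

*(b) for almost every $t\in I_i$, the slice of $A_i$ has its centroid in $B(\Gamma(s_i),\varepsilon)$ and has mass at least $c$ in that ball;*

*(c) $\sum_i\delta_{s_i}\otimes\mu|_{A_i}$ is within $\varepsilon$ of the law of $(S,Y)$ in $W_1$.*

**Proof** We first write $p=\sum f_i$ with densities that have these properties, and then replace the densities by sets. Let $0<\delta<1/2$. The constants in $O(\delta)$ depend only on $D$.

*A reserve.* Choose a ball $B(x_0,2r)$ with closure in $\Omega^\circ\cap B(\Gamma(0),\delta)$. Choose a continuous $\psi$ with $0\le\psi\le\delta p$ that is positive exactly on this ball. Cover $\Omega$ by finitely many slabs

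$$Z_i=\{|\langle y-x_0,u_i\rangle|\le r\},\qquad i\le L,$$

and put $s_i=0$ for these indices.

Let $\mathcal P$ be the family of hyperplanes that meet $\overline B(x_0,r)$. By compactness, $\int_H\psi\ge\beta>0$ for all $H\in\mathcal P$. The part of $H\cap\Omega$ within distance $\rho$ of $\partial\Omega$ has area at most $C\rho$, uniformly over $\mathcal P$. To see this, contract $H\cap\Omega$ by the factor $1-\rho/r$ toward a point of $H\cap\overline B(x_0,r)$. By convexity, the image is at distance at least $\rho$ from $\partial\Omega$.

*The bulk.* Let $\mu_\omega$ be the conditional law of $Y$ given $\omega=(S,U)$. The measure $(1-\psi/p)\mu_\omega$ lies on a hyperplane orthogonal to $U$, and its centroid is within $2\delta D$ of $\Gamma(S)$. Its average over $\omega$ has density $p-\psi$.

Push this measure forward by $y\mapsto(1-\tau)y$. Convolve the result with a smooth radial probability density supported in $B(0,\tau^2)$. Call the resulting density $h_\omega$ and its centroid $x_\omega$. For small $\tau$, both the support of $h_\omega$ and the ball $B(x_\omega,2\tau^2)$ lie in $\Omega^\circ$. The function $h_\omega$ vanishes off the slab

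$$|\langle y-x_\omega,U\rangle|\le\tau^2 .$$

Since the mollifier is radial, the restriction of $h_\omega$ to the hyperplane $\langle y-x_\omega,U\rangle=t$ has zero first moment about $x_\omega+tU$.

As $\tau\to0$, the average $\bar h=Eh_\omega$ tends to $p-\psi$ locally uniformly in $\Omega^\circ$. Also $\bar h\le p-\psi+o(1)$ uniformly on $\Omega$. Choose $\kappa\in(1-\delta,1)$ close to $1$, and then $\tau<\delta$ small. By the boundary estimate, $f=p-\psi-\kappa\bar h$ satisfies

$$\min_\Omega f>0,\qquad\sup_{H\in\mathcal P}\int_{H\cap\Omega}f<\delta\beta/L. \tag{5}$$

For this $\tau$, the functions $h_\omega$ are uniformly bounded and uniformly Lipschitz. Partition the values of $\omega$ into finitely many events on which $S$ varies by less than $\delta$ and $h_\omega$ varies as little as needed in the uniform norm. In each event of positive probability $\pi_i$, pick a value $\omega_i=(s_i,u_i)$, indexed by $i>L$. Put $h_i=\kappa\pi_ih_{\omega_i}$, and let $Z_i$ be its slab. Redefine $f=p-\psi-\sum h_i$. If the partition is fine enough, (5) still holds.

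*The densities.* Let $\psi_i\geq 0$ be continuous and positive exactly on $B(x_{\omega_i},2\tau^2)$. Take these functions so small that $f'=f-\sum_{i>L}\psi_i1_{Z_i}\ge0$. On $\Omega$, define

$$f_i=h_i+\psi_i1_{Z_i}\quad(i>L),\qquad f_i=\frac{(\psi+f')1_{Z_i}}{\sum_{j\le L}1_{Z_j}}\quad(i\le L).$$

These functions sum to $p$, and (a) holds.

Every slice of $f_i$ has its centroid within $O(\delta)$ of $\Gamma(s_i)$, and its mass within that distance is bounded below. For $i>L$, this follows from the moment identity for $h_i$ and the choice of $\psi_i$. For $i\le L$, the term with $\psi$ contributes mass at least $\beta/L$ in $B(\Gamma(0),\delta)$, while the term with $f'$ contributes at most $\delta\beta/L$.

The measure $\sum\delta_{s_i}\otimes f_i\,dy$ arises from the law of $(S,Y)$ by reassigning mass at most $2\delta$ and moving the rest by $O(\delta)$. So, for small $\delta$, the densities satisfy (b) and (c) with $\varepsilon/2$.

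*The sets.* Cut $\Omega$ into convex cells by a fine grid and by the boundaries of all slabs. On each cell, replace the weights $f_i/p$ by their values $w_i$ at one interior point. Off the cell boundaries, the error is uniformly as small as we wish.

Choose a vector $e$ parallel to no $u_i$. For each cell, divide $[0,1)$ into consecutive intervals of lengths $w_i$. Assign a point $y$ of the cell to $A_i$ when the fractional part of $k\langle y,e\rangle$ lies in the $i$-th interval.

A hyperplane orthogonal to $u_i$ is a union of parallel lines on which this pattern has period $O(1/k)$. Each line meets a convex set in an interval. Hence the integral of a fixed Lipschitz function over the part of a slice of the cell assigned to $A_i$ is $w_i$ times its integral over that whole slice, up to a uniform error $O(1/k)$. The same holds after intersecting with a ball. For large $k$, this gives (b) and (c). ■

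### 3.2 Exact Self-Consistency

The next two lemmas allow a set $E$ near $\partial\Omega$ to be removed and kept for later use.

**Lemma 8** *There are finitely many segments in $\Omega^\circ$, not all in one hyperplane, and constants $a_0<1$ and $C$, with the following properties. Each segment is attached to an index $i$, is parallel to $u_i$, and lies in $B(\Gamma(s_i),2\varepsilon)$. The normal hyperplanes of the segments attached to $i$ cover $Z_i$.*

*For every $E\subset\Omega\setminus a_0\Omega$ of finite perimeter, $A_i\setminus E$ splits, up to null sets, into one part for each segment attached to $i$. Each part is covered by the normal hyperplanes of its segment and has perimeter at most $C(1+\operatorname{Per}E)$. Almost every slice of the part has its centroid on the segment.*

**Proof** Fix $i$, and use orthonormal coordinates $y=(t,w)$ with $t=\langle y,u_i\rangle$. Let $m(t)$ and $(t,c(t))$ be the mass and centroid of the slice of $A_i$. The slices of a convex body vary continuously over its range of $t$, so $m$ and $c$ have one-sided limits.

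Take $t_0\in I_i$ other than the right endpoint, and put $c_0=c(t_0+)$. By Lemma 7, $(t_0,c_0)$ is the centroid of a subset of $\Omega$ of positive area in a hyperplane that meets $\Omega^\circ$. It therefore lies in $\Omega^\circ$. Moreover, one of the convex bodies forming $A_i$ extends to the right of $t_0$ and has a slice at $t_0$ of positive area in $\overline B(\Gamma(s_i),\varepsilon)$. So $A_i\cap\Omega^\circ\cap B(\Gamma(s_i),2\varepsilon)$ contains a cylinder $[t_0,t_1]\times W$, where $W$ is a closed ball in $\mathbf R^{n-1}$.

Choose $b_1,\dots,b_{n-1}$ in the interior of $W$ such that the vectors $b_l-c_0$ are linearly independent. Put

$$b_0=c_0-\eta\sum_{l\ge1}(b_l-c_0),$$

and let $\alpha_0,\dots,\alpha_{n-1}$ be the barycentric coordinates for $b_0,\dots,b_{n-1}$. For $l\ge1$,

$$\alpha_l(c_0)=\frac{\eta}{1+(n-1)\eta}.$$

Take $0<\eta<1/(4n)$ so small that $(t_0,b_0)\in\Omega^\circ\cap B(\Gamma(s_i),2\varepsilon)$. Require also that the balls $\mathcal B(t,b_l,2\eta\sup m)$, $l\ge1$, formed with the density $p$, are disjoint and lie in $W$.

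Now move $t_1$ toward $t_0$. We can arrange that all $n$ segments $[t_0,t_1]\times\{b_l\}$ lie in $\Omega^\circ\cap B(\Gamma(s_i),2\varepsilon)$, and that for $l\geq1$ the values $\alpha_l(c(t))$, $t_0<t<t_1$, stay in a compact subset of $(\eta/2,2\eta)$. These $n$ segments affinely span $\mathbf R^n$.

The same construction works to the left of a point. By compactness, finitely many such intervals cover $I_i$, and we shorten them so that they do not overlap.

Choose $a_0$ so close to $1$ that $a_0\Omega$ contains all the cylinders. By Lemma 7(a) and the contraction argument in its proof, the slices of $\Omega\setminus a_0\Omega$ have uniformly small area when $a_0$ is close to $1$. We can thus ensure that, for every allowed $E$, the mass $m_E(t)$ and centroid $c_E(t)$ of almost every slice of $A_i\setminus E$ satisfy

$$m_E(t)\ge m(t)/2,\qquad \eta/2<\alpha_l(c_E(t))<2\eta\quad(l\ge1).$$

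For $l\ge1$, assign the ball $\mathcal B(t,b_l,\alpha_l(c_E)m_E)$ to segment $l$. The rest of the slice has mass $\alpha_0m_E>0$ and first moment

$$m_Ec_E-\sum_{l\ge1}\alpha_lm_Eb_l=\alpha_0m_Eb_0 .$$

Assign it to segment $0$.

Each $\alpha_l(c_E)m_E$ is a fixed linear combination of the mass and first moments of the slice. Its variation is therefore at most $C(1+\operatorname{Per}E)$, and (4) bounds the perimeters. ■

**Lemma 9** *There are a regular $C^\infty$ curve $g:\Lambda\to\Omega^\circ$, contained in no hyperplane and satisfying $\|g-\Gamma\|_\infty<3\varepsilon$, and constants $a_1<1$ and $C$, with the following property. For every $E\subset\Omega\setminus a_1\Omega$ of finite perimeter, there is a Borel mapping $\lambda_E:\Omega\setminus E\to\Lambda$ such that:*

*(a) $F_g(\lambda_E(y),y)=0$ for every $y\in\Omega\setminus E$;*

*(b) $\int_{\Omega\setminus E}h(\lambda_E)\,(y-g(\lambda_E))\,d\mu=0$ for every bounded Borel $h$;*

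*(c) extended by zero, $\lambda_E$ has total variation at most $C(1+\operatorname{Per}E)$.*

*For $E=\emptyset$, the law of $\lambda_E(Y)$ dominates a positive multiple of Lebesgue measure on $\Lambda$, and the law of $(\lambda_E(Y),Y)$ is within $3\varepsilon$ of that of $(S,Y)$ in $W_1$.*

**Proof** Give the segments of Lemma 8 disjoint closed parameter intervals. For a segment attached to $i$, choose the interval so that $|s-s_i|<\varepsilon$ and $\|\Gamma(s)-\Gamma(s_i)\|<\varepsilon$ on it. Let $g$ traverse the segment there at constant speed.

The sets $\Omega^\circ\cap B(\Gamma(s),3\varepsilon)$ are open and convex, so a partition of unity extends $g$ continuously to $\Lambda$ with values in them. In the gaps, approximate this extension by polygons that never reverse direction at a vertex, including the junctions with the segments. This is possible because $n\ge2$. Rounding the corners inside the gaps gives the curve $g$. Increase $a_0$ so that $g(\Lambda)\subset a_0\Omega^\circ$ and $\mu(\Omega\setminus a_0\Omega)<\varepsilon$.

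We next give mass to every arc of $g$. Extend $g$ slightly beyond $\Lambda$. Let $N(s)$ be a smooth orthonormal frame of $T(s)^\perp$, and put

$$X(s,z)=g(s)+N(s)z .$$

Fix the vertices $z_1,\dots,z_n$ of a simplex in $\mathbf R^{n-1}$ with $\sum z_l=0$. For $a\in(a_0,1)$, define $r_l(s,a)>0$ by $X(s,r_lz_l)\in\partial(a\Omega)$. These functions are Lipschitz, because the convex body $a\Omega$ contains a ball of fixed radius about $g(s)$.

The Jacobian $\det DX(s,z)$ is affine in $z$ and nonzero at $z=0$. It thus vanishes at most once on each ray. So, for each $s$ and all but finitely many $a$, the map $X$ is a diffeomorphism on a neighborhood of the $n$ points $(s,r_lz_l)$. The same neighborhood serves for nearby $(s,a)$. By compactness, we can divide $\Lambda$ into finitely many intervals $J$, with pairwise distinct numbers $a_J$, such that $X$ is a diffeomorphism near the union of the $n$ graphs of $r_l(s,a_J)z_l$ over $\overline J$.

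Apply Lemma 6 to $P=(p\circ X)\,|\det DX|$ near these graphs, and form the tubes

$$\{X(s,z):s\in J,\ z\in\mathcal B(s,r_lz_l,\theta/r_l)\}.$$

Fix $a_1\in(\max a_J,1)$. The hypersurfaces $\partial(a_J\Omega)$ are disjoint. So, for small $\theta>0$, the tubes are disjoint and lie in $a_1\Omega\setminus a_0\Omega$.

On the tubes, put $\lambda_E(X(s,z))=s$. The residual is then normal to $g$. At parameter $s$, the tubes contribute mass density $\theta\sum_l1/r_l$, which is bounded below. Their first moment about $g(s)$ is

$$N(s)\sum_l\frac{\theta}{r_l}\,r_lz_l=0 .$$

Now apply Lemma 8 to the union of $E$ and the tubes. On each resulting part, let $\lambda_E$ be the parameter of the orthogonal projection onto its segment. This gives (b) and (c), and (a) off a null set. The slabs $Z_i$ cover $\Omega$, so each remaining point can be assigned to a normal hyperplane that contains it.

Finally, $|\lambda_\emptyset-s_i|<\varepsilon$ almost everywhere on $A_i\cap a_0\Omega$. Together with Lemma 7(c), this gives the bound in $W_1$. ■

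### 3.3 Lipschitz Coordinate Mappings

We use the Lipschitz approximation theorem for functions of bounded variation (Ambrosio et al., 2000, Theorem 5.34). It states that if $f\in BV(\mathbf R^n)$ and $K>0$, then some $K$-Lipschitz function agrees with $f$ off a set of volume at most $C_n|Df|(\mathbf R^n)/K$. Such an approximation disturbs the conditional expectation. We restore it exactly on the set $E$.

**Lemma 10** *Let $g$ be the curve of Lemma 9. There is a constant $C$ such that, for all large $K$, there is an admissible pair $(\lambda,g)$ with $\operatorname{Lip}\lambda\le K$ and*

$$\mu\{y:F_g(\lambda(y),y)\ne0\}\le C/K.$$

**Proof** Choose distinct points $v_1,\dots,v_L\in\Omega^\circ\setminus a_1\Omega$ whose convex hull contains $g(\Lambda)$ in its interior. The linear maps

$$V(s)\xi=\sum_j\xi_j\,(v_j-g(s)),\qquad\xi\in\mathbf R^L,$$

are onto $\mathbf R^n$. They have a continuous right inverse $V^+(s)$, and the orthogonal projection $\Pi(s)$ onto $\ker V(s)$ is continuous. Each kernel contains a vector with positive entries. Projecting such vectors onto nearby kernels and using a partition of unity gives a continuous $\alpha(s)\in\ker V(s)$ with all entries at least $c_1>0$.

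The matrix $\bar\Pi=\int_0^1\Pi(s)\,ds$ is invertible. Indeed, $\bar\Pi\xi=0$ implies $\Pi(s)\xi=0$ for all $s$, so $\xi_j=\langle\zeta(s),v_j-g(s)\rangle$ for some $\zeta(s)$. Thus $\xi_j=\ell(v_j)$ for an affine function $\ell$ that vanishes at $g(s)$. Since the $v_j$ affinely span $\mathbf R^n$, the function $\ell$ does not depend on $s$. The curve lies in no hyperplane, so $\ell=0$ and $\xi=0$.

*Cancelling a defect.* Let $M$ be an $\mathbf R^n$-valued measure on $\Lambda$ with total variation $\|M\|$. Write $M=m|M|$ with $\|m\|=1$. For a large constant $C_0$, the $\mathbf R^L$-valued measure

$$\rho=(C_0\alpha-V^+m)\,|M|$$

has nonnegative entries. For $h>0$, put

$$\nu=\big(h\alpha(s)-\Pi(s)\bar\Pi^{-1}\rho(\Lambda)\big)\,ds+\rho .$$

Its entries satisfy

$$\sum_j(v_j-g(s))\,\nu_j(ds)=-M(ds),\qquad\nu_j(\Lambda)=h\!\int_0^1\!\alpha_j,\qquad\nu_j\ge(c_1h-C_1\|M\|)\,ds, \tag{6}$$

where $C_1$ does not depend on $M$ or $h$.

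*The mapping off $E$.* Apply Lemma 6 with $d=n$ and density $p$. Let $B_j$ be the ball with centroid $v_j$ and mass $h\int\alpha_j$, and put $E=\bigcup B_j$. For small $h$, these balls are disjoint, lie in $\Omega^\circ\setminus a_1\Omega$, and have total perimeter at most $1$. The variation of $\lambda_E$ is then bounded independently of $h$.

Let $\lambda'$ be a $K$-Lipschitz approximation of $\lambda_E$ as above. On $\Omega\setminus E$, set

$$\lambda=\min\big\{\max(\lambda',0),\ 1,\ K\operatorname{dist}(\cdot,E)\big\}.$$

This agrees with $\lambda_E$ off a set of mass at most $C_2/K$, with $C_2$ independent of $h$ and of $K\geq1$. By Lemma 9(b), the measure

$$M(A)=\int_{\Omega\setminus E}1_A(\lambda)\,(y-g(\lambda))\,d\mu$$

has $\|M\|\le2DC_2/K$. Take $h=R/K$ with $R=4DC_1C_2/c_1$. Then (6) gives $\nu_j\ge\frac12c_1h\,ds$.

*The mapping on $E$.* By Lemma 6, the smaller balls with centroid $v_j$ are nested. Each $y\in B_j$ lies on the boundary of exactly one of them, counting the ball of radius zero. The radius of that ball is a $2$-Lipschitz function of $y$.

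Let $u(y)$ be the mass of $B_j$ outside that ball. Then $u$ vanishes on $\partial B_j$ and has Lipschitz constant $O(h^{1-1/n})$. It carries $\mu|_{B_j}$ to Lebesgue measure on $[0,\mu(B_j)]$. Every shell between two of the balls has centroid $v_j$. Hence, on $B_j$, the conditional mean of $Y$ given $u(Y)$ is $v_j$.

Let $Q_j(x)=\inf\{s\in\Lambda:\nu_j([0,s])\ge x\}$. This function maps $[0,\mu(B_j)]$ onto $\Lambda$, vanishes at $0$, and has Lipschitz constant at most $2/(c_1h)$. Put $\lambda=Q_j\circ u$ on $B_j$. Its Lipschitz constant there is

$$O(h^{-1/n})=O(K^{1/n}),$$

which is below $K$ for large $K$.

Both definitions of $\lambda$ vanish on $\partial E$, and $\Omega$ is convex, so $\lambda$ is $K$-Lipschitz on $\Omega$. It is also onto. The ball $B_j$ contributes the first moment $(v_j-g(s))\,\nu_j(ds)$. By (6), these contributions cancel $M$, so $g$ is self-consistent for $\lambda$. The tangential residual vanishes wherever $\lambda=\lambda_E$, hence off a set of mass $O(1/K)$. ■

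**Theorem 11** *Let $p$ be a positive $C^1$ density on a compact convex $\Omega\subset\mathbf R^n$, $n\ge2$. Let $\Gamma$ be a relaxed principal curve with triple $(S,U,Y)$. For every $\varepsilon>0$, there is a regular $C^\infty$ curve $g:\Lambda\to\Omega^\circ$ with $\|g-\Gamma\|_\infty<\varepsilon$ and the following properties.*

*(i) The curve $g$ is a weak principal curve for a mapping $\lambda$ whose law dominates a positive multiple of Lebesgue measure on $\Lambda$. The law of $(\lambda(Y),Y)$ is within $\varepsilon$ of that of $(S,Y)$ in $W_1$.*

*(ii) There are $c,C>0$, depending on $g$ and $p$, such that for all large $K$*

$$\frac cK\le e_g(K)\le\frac CK .$$

*Consequently, three classes of regular curves $\Lambda\to\Omega$ have the same uniform closure: the weak principal curves, the curves with $e_g(K)=O(1/K)$, and the curves with $e_g(K)\to0$. This closure is the set of relaxed principal curves.*

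**Proof** Apply the construction with $\varepsilon/3$. Lemma 9 with $E=\emptyset$ gives (i). Since $|F_g|\le D$, Lemma 10 gives the upper bound in (ii). Since $g$ lies in $\Omega^\circ$, Corollary 5 gives the lower bound. Thus each of the three closures contains all relaxed principal curves. Lemma 3 gives the reverse inclusions. ■

## 4. Examples

### 4.1 Regression Curves

Let $u$ be a unit vector for which both supporting hyperplanes orthogonal to $u$ touch $\Omega$ at a single point. Almost every $u$ has this property. The regression curve $t\mapsto E[Y\mid\langle Y,u\rangle=t]$ is then continuous up to its endpoints. It is a relaxed principal curve: take $U=u$, and let $S$ be $\langle Y,u\rangle$ rescaled to $\Lambda$.

Every density considered here therefore has smooth weak principal curves. For the uniform distribution on an ellipsoid, every diameter is a regression curve, and hence a uniform limit of weak principal curves. Among the diameters, only the principal axes are principal curves.

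**Corollary 12** *For every density as in Theorem 11, there is a regular $C^\infty$ curve $g$ with $e_g(K)=O(1/K)$ whose Hausdorff distance to all principal curves is bounded below by a positive constant.*

**Proof** For a compact set $A$, almost every $y$ has a unique nearest point $\pi_A(y)$. Call $A$ self-consistent if $E[Y\mid\pi_A(Y)]=\pi_A(Y)$. Images of principal curves have this property. If $A_k\to A$ in Hausdorff distance, then $\pi_{A_k}\to\pi_A$ almost everywhere. The identities

$$E[h(\pi_{A_k}(Y))(Y-\pi_{A_k}(Y))]=0,\qquad h\text{ continuous},$$

pass to the limit. So the self-consistent sets form a closed family.

Let $\Gamma$ first traverse a regression curve as above and then cover $\partial\Omega$, which is a continuous image of an interval. It is a relaxed principal curve, with $S$ supported on the first portion. The regression curve meets $\partial\Omega$ only at its ends, so a set of positive mass projects to $\partial\Omega$. But $Y\in\Omega^\circ$ almost surely, so its conditional means lie in $\Omega^\circ$. The image of $\Gamma$ is therefore not self-consistent. Apply Theorem 11 with small $\varepsilon$. ■

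Thus no bound that tends to zero with $q$ controls the distance to the principal curves, even if the bound may depend on all derivatives of the fitted curve. Held-out data need not reveal the problem. By Lemma 10, the tangential residual vanishes at all of $N$ independent test points with probability at least $1-CN/K$.

### 4.2 Symmetric Densities

Suppose that $Y$ and $-Y$ have the same law. Then every continuous curve in $\Omega$ through the origin is a relaxed principal curve. Take $S$ constant with $\Gamma(S)=0$, and let $U$ be an even Borel function of $Y$ orthogonal to $Y$.

Without symmetry, passing through the mean is not enough. For the uniform distribution on a triangle, the constant curve at the centroid is not a relaxed principal curve. Otherwise $U$ would determine the line through the centroid that contains $Y$, and the centroid would have to bisect almost every chord through it.

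### 4.3 Selection by Projection Distance

Gerber and Whitaker suggest choosing among the minimizers by mean squared distance, after excluding space-filling solutions. Over weak principal curves, this second minimization has no solution.

Let $\Gamma$ map $\Lambda$ continuously onto $\Omega$, let $S=\min\Gamma^{-1}(Y)$, and let $U$ be constant. Then $\Gamma$ is a relaxed principal curve with $Y=\Gamma(S)$. By Theorem 11(i), smooth weak principal curves make $E\|Y-g(\lambda(Y))\|^2$ arbitrarily small. The value zero is not attained, because the image of a regular curve is $\mu$-null.

## 5. Conclusion

For positive $C^1$ densities on compact convex supports, the stability of the orthogonality objective is governed by the product of $q^2$ and the Lipschitz constant of the coordinate mapping. When the product tends to zero, regular $C^1$ limits contain a principal curve. When it is merely bounded, the conditional expectation curve can lie uniformly close to any relaxed principal curve. Error bounds for the method must therefore use some information about the mapping or the algorithm, in addition to the value of $q$ and the smoothness of the curve.

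These results concern the population objective over Lipschitz mappings. They do not show that gradient descent in a particular kernel parametrization reaches the mappings constructed here. That question, nonconvex supports, and the corresponding threshold for conditional expectation surfaces remain open.
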